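# Quickest Detection of Dynamic Events in Networks: Minimax Regret, Simultaneous Events and Large Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An event spreads through a connected network of $L$ nodes, and an alarm is due once $\eta$ connected nodes are affected. The worst-case average run length to false alarm must be at least $\gamma$. The S-CuSum and N-CuSum algorithms of Zou, Veeravalli, Li and Towsley are first-order optimal for one event in a fixed network. That result is strengthened in three ways, under the same Pollak-type delay criterion and the added assumption that the log-likelihood ratio has a finite post-change second moment.

First, for every fixed network the optimal delay is determined up to an additive constant, uniformly over the propagation dynamics. The least worst-case excess delay of a rule that does not know the dynamics is $\frac{L-\eta}{(L-\eta+1)I}\log\log\gamma+O(1)$, where $I$ is the Kullback-Leibler divergence at one node. A recursive algorithm with linear cost per step attains this value. By contrast, S-CuSum and N-CuSum lose at least order $\sqrt{\log\gamma}$ when $\eta\ge2$ and the log-likelihood ratio has positive post-change variance. Second, for a fixed network the same algorithm and formulas remain valid with any number of simultaneous events, a case that was left open. Third, for one event in a network of maximum degree $\Delta$ with $\log L\le\gamma^{1/4}$, another linear-cost algorithm is within $O(\log(\eta\Delta\log(\gamma L)))$ of the optimal delay. In such large networks the topology can change the first-order delay.

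## 1 Introduction

Quickest change detection (QCD) concerns a data stream whose distribution changes at an unknown time. An alarm should follow the change promptly and should rarely precede it. In epidemic surveillance or intrusion detection, the data come from the nodes of a network and the change spreads along its edges. A few affected nodes may be tolerable, so that an alarm is wanted only when the event has reached $\eta$ nodes.

Zou, Veeravalli, Li and Towsley [1] formulated this problem and introduced the S-CuSum and N-CuSum algorithms. Their main results [1, Theorems 4 and 7] show that both have delay within a factor $1+o(1)$ of the optimum, for one event in a fixed network. Three questions remain. How much delay does the factor $1+o(1)$ hide? Can several simultaneous events be handled efficiently, as asked in [1, Section 7]? Does the topology, which is absent from the first-order formula, matter in a large network? We address all three.

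### 1.1 Related Works

Distributed versions of the problem are studied in [2, 3]. First-order results are also available for transient dynamics [4], growing anomalies [5], compromised sensors [6] and a nuisance change in one stream [7]. We know of no earlier result that goes beyond first order for the problem of [1] with $\eta\ge2$.

For $\eta=1$, Fellouris and Sokolov [8] obtain bounded excess delay when all affected sensors change simultaneously, and [9] treats the worst case over the individual change times. Here the pre-change hypothesis is composite, and one rule must compete with the optimum for every propagation pattern. Terms of order $\sqrt{\log\gamma}$ are known to occur for rules based on ordered CuSum alarms [10]. Growing numbers of streams, without a graph or a size requirement, are considered in [11].

Several of our tools are borrowed. Soft-thresholded sums of CuSum statistics come from [12], and product mixtures from [13]. Retaining connected components of nodes that pass a local test is the idea of N-CuSum; see [14] for an offline analogue. The lower bounds use Lai's change-of-measure method [15] and the weighting of change times by survival probabilities, as in [16]. The induction in Lemma 2 follows the proof of the local lemma [17]. Mei [18] pointed out that a large average run length can coexist with a considerable chance of an early false alarm, and our algorithms use a small amount of this freedom.

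### 1.2 Contributions

All our results assume known distributions and a finite post-change second moment of the log-likelihood ratio.

Our algorithms separate two questions that S-CuSum answers with one statistic. The first is whether some node has changed recently, and it is tested at level $\log\gamma$. The second is whether the affected set is large enough, and it is tested by a much weaker *gate*. A weak gate suffices because it has to prevent false alarms on its own only for a short time after each insignificant change.

For a fixed network, the resulting Gated CuSum (G-CuSum) algorithm attains the minimax excess delay up to a constant, with one event or several (Theorem 4). For $\eta\ge2$ and a nondegenerate log-likelihood ratio, no choice of threshold gives S-CuSum or N-CuSum this property (Proposition 1).

For one event and $\log L\le\gamma^{1/4}$, a localized version (LG-CuSum) has an excess delay that depends on $L$ only through $\log\log(\gamma L)$, given $\eta$ and $\Delta$ (Theorem 7). For example, fix $\eta$, let $L=\lceil\gamma^\kappa\rceil$, and let the event stop at $\eta$ nodes. The optimal delay is then asymptotic to $\max\{1,(1+\kappa)/\eta\}(\log\gamma)/I$ on graphs of bounded degree. On the complete graph it is at least $(1+\kappa-o(1))(\log\gamma)/I$.

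### 1.3 Paper Organization

Section 2 states the problem. Section 3 defines G-CuSum and controls its false alarms, and Section 4 establishes its optimality. Section 5 treats large networks. Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Problem Formulation

Let $G=(V,E)$ be a connected graph with $L\ge2$ nodes and maximum degree $\Delta$. Fix $1\le\eta\le L$ and put $m=L-\eta+1$. Node $i$ has a change-point $\nu_i\in\{1,2,\dots,\infty\}$. Under $\mathbb P_{\boldsymbol\nu}$ the observations $X_i[k]$ are independent, with density $f_0$ for $k<\nu_i$ and $f_1$ for $k\ge\nu_i$. We write $\mathbb P_\infty$ when no node changes.

The affected set at time $k$ is $A_k=\{i:\nu_i\le k\}$. A set is *significant* if it contains a connected set of $\eta$ nodes. Let $t(\boldsymbol\nu)\le\infty$ be the first time at which $A_k$ is significant.

We call $\boldsymbol\nu$ a *single event* if every nonempty $A_k$ is connected. The nodes can then be numbered so that $\nu_1\le\dots\le\nu_L$ and every initial segment is connected, and $t(\boldsymbol\nu)=\nu_\eta$. If $\nu_\eta<\infty$, the *pattern* of the event is
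$$\boldsymbol D=(o_1,\dots,o_m),\qquad o_j=\nu_{\eta+j-1}-\nu_\eta .$$
Thus $0=o_1\le\dots\le o_m\le\infty$. In [1] the pattern is described by the successive differences of these offsets. Let $m_{\boldsymbol D}$ be the number of finite offsets, and let $\boldsymbol D_\infty=(0,\infty,\dots,\infty)$.

For a stopping time $\tau$, the worst-case average run length (WARL) and worst-case average detection delay (WADD) of [1] are
$$\mathrm{WARL}(\tau)=\inf_{t(\boldsymbol\nu)=\infty}\mathbb E_{\boldsymbol\nu}[\tau],\qquad J_{\boldsymbol D}(\tau)=\sup_{\boldsymbol\nu}\mathbb E_{\boldsymbol\nu}[\tau-t(\boldsymbol\nu)\mid\tau\ge t(\boldsymbol\nu)].$$
Both range over single events. The supremum covers all those with pattern $\boldsymbol D$, at all locations, for which the conditioning event has positive probability. The optimal delay and the minimax regret are
$$J^*_{\boldsymbol D}(\gamma)=\inf_{\mathrm{WARL}(\tau)\ge\gamma}J_{\boldsymbol D}(\tau),\qquad \mathcal R(\gamma)=\inf_{\mathrm{WARL}(\tau)\ge\gamma}\ \sup_{\boldsymbol D}\big[J_{\boldsymbol D}(\tau)-J^*_{\boldsymbol D}(\gamma)\big].$$

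To allow several events, we drop the connectivity requirement. Define $\mathrm{WARL}^{\rm all}$ by taking the infimum over all $\boldsymbol\nu$ with $t(\boldsymbol\nu)=\infty$. An alarm caused by any number of separate small events is then false. Define $J^{\rm all}_{\boldsymbol D}$ by taking the supremum over all $\boldsymbol\nu$ with $t(\boldsymbol\nu)<\infty$ in which distinct nodes change at the times $t(\boldsymbol\nu)+o_j$, $j\le m_{\boldsymbol D}$, whatever the other nodes do. Clearly
$$\mathrm{WARL}^{\rm all}\le\mathrm{WARL},\qquad J_{\boldsymbol D}\le J^{\rm all}_{\boldsymbol D}.\tag{1}$$

**Notation**

Let $Y_i[k]=\log\frac{f_1(X_i[k])}{f_0(X_i[k])}$ and $Z_i[s,k]=\sum_{j=s}^kY_i[j]$, with empty sums equal to zero. Let $I$ and $v$ be the first and second moments of $Y$ under $f_1$. We assume $I>0$ and $v<\infty$. Put
$$\rho=\int\sqrt{f_0f_1}\in(0,1),\qquad\lambda=-\log\rho,\qquad b=\log\gamma,\qquad B=\log(\gamma L).$$
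Constants $C$ depend only on $(f_0,f_1)$, while $C_L$ may also depend on $L$. Both may change from line to line. Throughout, we assume
$$\gamma\ge\gamma_0(f_0,f_1),\qquad\log L\le\gamma^{1/4},\tag{2}$$
where $\gamma_0$ is sufficiently large.

Our benchmark is a first-passage time. Let $Y_{j,k}$ be independent copies of $Y$ under $f_1$, and call $(Y_{j,k})_{k>o_j}$ stream $j$. Define
$$S_{\boldsymbol D}(n)=\sum_j\sum_{k=o_j+1}^nY_{j,k},\qquad\sigma_{\boldsymbol D}(x)=\inf\{n\ge1:S_{\boldsymbol D}(n)\ge x\},\qquad K_{\boldsymbol D}(x)=\mathbb E[\sigma_{\boldsymbol D}(x)].$$
Let $\Phi_{\boldsymbol D}(u)=I\sum_j(u-o_j)^+$ for $u\ge0$. Lemma 4 shows that $|K_{\boldsymbol D}(b)-\Phi_{\boldsymbol D}^{-1}(b)|\le C_L\sqrt b$. Under the scaling of [1], $\Phi^{-1}_{\boldsymbol D}(b)$ is asymptotic to the first-order delay found there.

## 3 Networks with One or Several Events

### 3.1 The G-CuSum Algorithm

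Each node keeps its CuSum statistic $W_i$ and its *age* $r_i$, the time since $W_i$ was last zero. Starting from $W_i[0]=r_i[0]=0$,
$$W_i[k]=(W_i[k-1]+Y_i[k])^+,\qquad r_i[k]=(r_i[k-1]+1)\mathbb 1_{\{W_i[k]>0\}}.$$
For a parameter $1\le M\le L^2$, set
$$w=\lceil200B/\lambda\rceil,\qquad a=\lceil3\lambda^{-1}\log(Mw)\rceil,\qquad\varepsilon=\rho^a/(1-\sqrt\rho).\tag{3}$$
By (2),
$$a\le w/25,\qquad w\le\gamma/12,\qquad\varepsilon\le C(Mw)^{-3}.\tag{4}$$
A node is *active* if its age is at least $a$. It is *recent* if its age is at most $w$, and *old* otherwise.

For G-CuSum, take $M=L$, $c=\log(2Lw)$ and $\beta=\log(\gamma/w)+4$, and let
$$F[k]=\sum_{i\text{ recent}}(W_i[k]-c)^+.$$
The stopping time $\hat\tau$ is the first $k$ at which either

1. the set of active nodes is significant and $F[k]\ge\beta$, or
2. the set of old nodes is significant.

The condition on active nodes is the gate. The second rule is a fallback that bounds the delay on unlikely paths. With breadth-first search, one step costs $O(L+|E|)$. On the complete graph it suffices to count nodes, and the cost is $O(L)$.

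### 3.2 A Variant for Known Dynamics

To bound $J^*_{\boldsymbol D}$ from above, we also need a rule that knows $\boldsymbol D$. Let $\hat\tau_{\boldsymbol D}$ be defined like $\hat\tau$, with threshold $b+4$ in place of $\beta$ and with $F[k]$ replaced by
$$F_{\boldsymbol D}[k]=\max\Big\{\sum_{j=1}^hZ_{i_j}[s+o_j,k]-h\log(2L)\Big\}.$$
The maximum is over $1\le s\le k$, $1\le h\le m_{\boldsymbol D}$ and distinct recent nodes $i_1,\dots,i_h$. It equals $-\infty$ if no node is recent.

### 3.3 Lower Bound on the WARL

**Theorem 1.** *Under (2), $\mathrm{WARL}^{\rm all}(\hat\tau)\ge\gamma$, and $\mathrm{WARL}^{\rm all}(\hat\tau_{\boldsymbol D})\ge\gamma$ for every $\boldsymbol D$.*

*Proof.* Let $t(\boldsymbol\nu)=\infty$. It suffices to show that an alarm occurs by time $2\gamma$ with probability at most $1/2$.

Form a second data set, with law $\mathbb P_\infty$, by replacing every post-change sample with an independent sample from $f_0$. Let $F^0$ be the statistic computed from it. The set $\mathcal T=\bigcup_{i:\nu_i<\infty}[\nu_i,\nu_i+a+w)$ contains at most $2Lw$ times. Consider four events, where "steady" is defined in Lemma 1:

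- (i) some node with $\nu_i<\infty$ is not steady from $\nu_i$;
- (ii) at some time in $\mathcal T$, a currently unaffected node is active;
- (iii) at some time $k\le2\gamma$, a currently unaffected node is old;
- (iv) $F^0$ reaches its threshold by time $2\gamma$.

Suppose none occurs, and let $k\le2\gamma$. The old nodes lie in $A_k$, so the fallback does not fire. If $k\in\mathcal T$, the active nodes lie in $A_k$, so the gate is closed. If $k\notin\mathcal T$, every affected node is old. All recent nodes are then unaffected, so $F[k]\le F^0[k]$. Hence there is no alarm.

By Lemma 1, events (i)–(iii) have total probability at most $3L^2w\varepsilon+2\gamma L\rho^w/(1-\rho)\le C/w^2$.

For (iv), cover $[1,2\gamma]$ by at most $3\gamma/w$ blocks of length $w$. For a given block, let $\mathcal S$ consist of the positive times in it and in the preceding block. During the block, every recent node with $W_i[k]>0$ has $W_i[k]=Z_i[s,k]$ for some $s\in\mathcal S$. Therefore, for the second data set,
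$$e^{F^0[k]}\le\prod_{i\in V}\Big(1+e^{-c}\sum_{s\in\mathcal S}e^{Z_i[s,k]}\Big).$$
The product is a martingale in $k$ with mean at most $(1+1/L)^L\le e$. By the maximal inequality, (iv) has probability at most $(3\gamma/w)e^{1-\beta}=3e^{-3}<0.15$.

For $\hat\tau_{\boldsymbol D}$, only the bound on (iv) changes. Apply the maximal inequality to the likelihood ratio for each $s$ and each tuple of nodes. This gives $2\gamma\sum_{h\ge1}L^h(2L)^{-h}e^{-b-4}\le2e^{-4}$. □

## 4 Asymptotic Analysis

We begin with the example used in [1], and then give the general bounds. None of them requires a scaling assumption on $\boldsymbol D$.

### 4.1 Example: $L=3$ and $\eta=2$

Here $\boldsymbol D=(0,d)$, and Theorem 4 gives $\mathcal R(\gamma)=\frac1{2I}\log\log\gamma+O(1)$. Informally, about $\log\gamma$ values of $d$ can be told apart. Not knowing which is correct costs $\log\log\gamma$ in log-likelihood, and two nodes supply this at rate $2I$.

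Suppose now that two nodes change together and the third never does. S-CuSum essentially waits for the slower of the two statistics to reach $\log\gamma$, which costs order $\sqrt{\log\gamma}$. G-CuSum adds the two statistics, because both nodes are recent. The slower node only has to pass the gate.

### 4.2 Universal Lower Bounds on the WADD

**Theorem 2.** *Assume (2) and let $\mathrm{WARL}(\tau)\ge\gamma$. Then*

*(a) $J_{\boldsymbol D}(\tau)\ge K_{\boldsymbol D}(b)-C$ for every $\boldsymbol D$;*

*(b) $\displaystyle\sup_{\boldsymbol D}\,[J_{\boldsymbol D}(\tau)-K_{\boldsymbol D}(b)]\ge\frac{m-1}{mI}\log b-C_L$.*

*Proof.* See Appendix B. □

### 4.3 Upper Bound on the WADD

**Theorem 3.** *Under (2), for every $\boldsymbol D$,*
$$J^{\rm all}_{\boldsymbol D}(\hat\tau)\le K_{\boldsymbol D}(b)+\frac{m_{\boldsymbol D}-1}{m_{\boldsymbol D}I}\log b+C\log L,\qquad J^{\rm all}_{\boldsymbol D}(\hat\tau_{\boldsymbol D})\le K_{\boldsymbol D}(b)+C\log L.$$

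*Proof.* See Appendix C. □

G-CuSum is not monotone in the local statistics, so its worst case need not occur at time 1. The proof instead controls the law of the ages given that no alarm has yet been raised.

### 4.4 Optimality of G-CuSum

**Theorem 4** (G-CuSum, Minimax Regret). *Fix a connected network and $\eta$, and assume $I>0$ and $v<\infty$. As $\gamma\to\infty$,*
$$J^*_{\boldsymbol D}(\gamma)=K_{\boldsymbol D}(\log\gamma)+O(1)\quad\text{uniformly in }\boldsymbol D,$$
$$\mathcal R(\gamma)=\frac{L-\eta}{(L-\eta+1)I}\log\log\gamma+O(1),$$
*and G-CuSum attains $\mathcal R(\gamma)$ up to $O(1)$. The same statements hold when $\mathrm{WARL}$ and $J_{\boldsymbol D}$ are replaced throughout by $\mathrm{WARL}^{\rm all}$ and $J^{\rm all}_{\boldsymbol D}$.*

*Proof.* Theorem 1, Theorem 2(a) and the bound for $\hat\tau_{\boldsymbol D}$ in Theorem 3 give the first formula. Theorem 2(b) and the bound for $\hat\tau$ then give the second. The lower bounds use only single events and the upper bounds allow all $\boldsymbol\nu$, so (1) yields both versions. □

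The algorithms of [1] do not attain this regret. S-CuSum stops when the sum of all but the $\eta-1$ largest $W_i[k]$ reaches a threshold $\beta>0$. N-CuSum applies the same test to each connected component of $\{i:W_i[k]>\log\beta\}$. Let $e_\eta$ be the expected maximum of $\eta$ independent standard normal variables.

**Proposition 1.** *Fix the network, and let $\eta\ge2$ and $I^2<v<\infty$. If $\tau$ is S-CuSum or N-CuSum with any threshold for which $\mathrm{WARL}(\tau)\ge\gamma$, then*
$$J_{\boldsymbol D_\infty}(\tau)-J^*_{\boldsymbol D_\infty}(\gamma)\ge(e_\eta-o(1))\sqrt{\frac{(v-I^2)\log\gamma}{I^3}}.$$

*Proof.* See Appendix D. □

For the same pattern, Theorems 2 and 3 show that the excess delay of G-CuSum is bounded.

## 5 Large Networks

The term $C\log L$ in Theorem 3 is of first order when $L$ is a power of $\gamma$. For a single event it can be reduced by using the graph, since an event that has been located can spread only to its neighbors. This section concerns single events only.

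### 5.1 The LG-CuSum Algorithm

Use (3) with $M=\eta\Delta$, and take $c=\log(4M^2w)$. At each time, find the connected components of the subgraph induced by the active nodes. For a component $U$, let
$$F_U[k]=\sum_{i\in U,\ i\text{ recent}}(W_i[k]-c)^+.$$
Call $U$ *anchored* if it contains a node of age greater than $w/2$. The stopping time $\bar\tau$ is the first $k$ at which some component with $|U|\ge\eta$ satisfies one of the following:

1. $U$ is anchored and $F_U[k]\ge b+3$;
2. $F_U[k]\ge B+3$;
3. $U$ contains $\eta$ old nodes.

One step again costs $O(L+|E|)$. An anchored component does not pay the additional $\log L$ for its location.

### 5.2 Performance Analysis of the LG-CuSum Algorithm

Let $\boldsymbol D^+$ be $\boldsymbol D$ with $\eta-1$ zeros prepended, and put
$$K^\star_{\boldsymbol D}=\max\{K_{\boldsymbol D}(\log\gamma),\ K_{\boldsymbol D^+}(\log(\gamma L))\}.$$
The first term corresponds to an event whose first $\eta-1$ nodes changed long ago. The second corresponds to one that appears on $\eta$ nodes at once, at an unknown place.

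**Theorem 5.** *Under (2), $\mathrm{WARL}(\bar\tau)\ge\gamma$, and $J_{\boldsymbol D}(\bar\tau)\le K^\star_{\boldsymbol D}+C\log(\eta\Delta B)$ for every $\boldsymbol D$.*

*Proof.* See Appendix E. □

**Theorem 6.** *Assume (2) and let $\mathrm{WARL}(\tau)\ge\gamma$. Then $J_{\boldsymbol D}(\tau)\ge K_{\boldsymbol D^+}(B)-C\log(\Delta B)$ for every $\boldsymbol D$. If $G$ is complete, then also $J_{\boldsymbol D_\infty}(\tau)\ge I^{-1}\log(\gamma m)-C\log B$.*

*Proof.* See Appendix F. □

**Theorem 7** (LG-CuSum, Uniform Optimality). *Assume $I>0$, $v<\infty$ and (2). For single events on every connected graph, and for every $\eta$ and $\boldsymbol D$, both $J_{\boldsymbol D}(\bar\tau)$ and $J^*_{\boldsymbol D}(\gamma)$ lie within*
$$C\log\big(\eta\Delta\log(\gamma L)\big)$$
*of $K^\star_{\boldsymbol D}$, where $C$ depends only on $f_0$ and $f_1$.*

*Proof.* Combine Theorems 2(a), 5 and 6. □

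By Wald's identity and Lemma 3(c), $K^\star_{\boldsymbol D_\infty}=I^{-1}\max\{b,B/\eta\}+O(1)$. Hence, for fixed $\eta$, $\Delta$ and $\kappa>0$, and $L=\lceil\gamma^\kappa\rceil$,
$$J^*_{\boldsymbol D_\infty}(\gamma)=\max\Big\{1,\frac{1+\kappa}\eta\Big\}\frac{\log\gamma}I+O(\log\log\gamma).$$
For this pattern, the size of a bounded-degree network has no first-order cost until $L$ reaches $\gamma^{\eta-1}$. On the complete graph, Theorem 6 forces a coefficient of at least $1+\kappa$.

## 6 Discussion

For $O(w)$ steps after each insignificant change, only the gate prevents a false alarm. The total probability that it fails in these periods is $O(w^{-2})$. The WARL constraint of [1] permits this. A requirement that the false alarm probability be $O(1/\gamma)$ at every single step is stronger, and our upper bounds make no claim under it. They also concern the Pollak-type criterion of [1], and we do not claim them for Lorden's essential supremum.

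The numerical constants in (3) were chosen to shorten the proofs and have not been tuned by simulation. For several events in a network that grows with $\gamma$, our bounds leave a gap of order $\log L+\log\log\gamma$. Closing this gap remains open.

## A Useful Lemmas

Under $f_0$, we have $\mathbb Ee^Y=1$ and $\mathbb Ee^{Y/2}=\rho$. Under $f_1$, we have $\mathbb Ee^{-Y}\le1$ and $\mathbb Ee^{-Y/2}=\rho$. So a sum $\Sigma_n$ of $n$ independent log-likelihood ratios satisfies
$$\mathbb P_{f_0}(\Sigma_n>0)\le\rho^n,\qquad\mathbb P_{f_1}(\Sigma_n\le y)\le e^{y/2}\rho^n.\tag{5}$$
We also use Lorden's inequality [19]. For a random walk with i.i.d. increments $\xi$ of positive mean, the expected overshoot at the first passage of any positive level is at most $\mathbb E[(\xi^+)^2]/\mathbb E\xi$. For the sum of $h$ streams, this is at most $hv/I$.

**Lemma 1.**

*(a) If $\nu_i>k$ and $n\ge1$, then $\{r_i[k]\ge n\}\subseteq\bigcup_{j=n}^k\{Z_i[k-j+1,k]>0\}$, and the event with index $j$ has probability at most $\rho^j$.*

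*(b) For $s\ge\nu_i$, call node $i$ steady from $s$ if $Z_i[s,k]>0$ for all $k\ge s+a-1$. This fails with probability at most $\varepsilon$. A steady node has $r_i[k]\ge k-s-a+1$ for $k\ge s$. In particular, it is active for $k\ge s+2a-1$ and old for $k\ge s+a+w$.*

*(c) Given $\eta$ nodes affected by time $t$, there is a variable $g\ge0$, depending only on samples from time $t$ on, such that all these nodes are old at time $t+g+w$ and $\mathbb Eg\le C\log(2\eta)$.*

*Proof.* If $r_i[k]=j\ge1$, then $Z_i[k-j+1,k]=W_i[k]>0$. Also $W_i[k]\ge Z_i[s,k]$ for every $s$. With (5), these facts give (a) and (b). For (c), let $g$ be the largest $n\ge0$ with $Z_i[t,t+n-1]\le0$ for one of the nodes. Sum the bounds $\mathbb P(g\ge n)\le\min\{1,\eta\rho^n/(1-\rho)\}$ over $n\ge1$. □

Let $\theta=1-1/w$. By (2), $\theta^{-w}\le4$ and $\rho/\theta\le\sqrt\rho$. Therefore
$$\sum_{j\ge n}(\rho/\theta)^j\le\frac{4\rho^n}{1-\sqrt\rho}\qquad(n\le w).\tag{6}$$

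**Lemma 2.** *Fix $\boldsymbol\nu$ and $t$. Suppose that for each $s<t$ the event $\{\tau=s\}$ is covered by events $\Gamma_1,\Gamma_2,\dots$, where $\Gamma_j$ depends only on samples at times in $(s-j,s]$ and $\sum_j\theta^{-j}\mathbb P(\Gamma_j)\le1/w$. Then $\mathbb P(\tau\ge t)>0$, and*
$$\mathbb P(\Gamma\mid\tau\ge t)\le\theta^{-j}\mathbb P(\Gamma)$$
*for every $j\ge0$ and every event $\Gamma$ depending only on samples from time $t-j$ on. In particular, if $\max\{0,t-w\}\le k<t$ and $\nu_i>k$, then $\mathbb P(r_i[k]\ge a\mid\tau\ge t)\le16\varepsilon$.*

*Proof.* Put $u_s=\mathbb P(\tau\ge s)$, so that $u_s=1$ for $s\le1$. We show by induction that $u_{s+1}\ge\theta u_s$ for $s<t$. The event $\{\tau\ge s-j+1\}$ is independent of $\Gamma_j$. Hence
$$u_s-u_{s+1}\le\sum_ju_{s-j+1}\mathbb P(\Gamma_j)\le u_s\sum_j\theta^{-j}\mathbb P(\Gamma_j)\le u_s/w.$$
In the same way, $\mathbb P(\Gamma,\tau\ge t)\le u_{t-j}\mathbb P(\Gamma)\le\theta^{-j}u_t\mathbb P(\Gamma)$. For the last claim, Lemma 1(a) and (6) give the bound $\sum_{j\ge a}\theta^{-w-j}\rho^j\le16\varepsilon$. □

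**Lemma 3.** *Let $S$ be the walk for any finite list of offsets with $o_1=0$, and let $\sigma(x)$ be its passage times. Let $T$ be a finite stopping time, and let $y$ be known at time $T$.*

*(a) If $\Xi$ is the decrease, between $T$ and a later finite stopping time, of the sum of a set of streams chosen at time $T$, then $\mathbb Ee^\Xi\le1$. Hence $\mathbb E\Xi^+\le1$ and $\mathbb Ee^{\Xi^+}\le2$.*

*(b) The time after $T$ needed for $S$ to rise by $y$ has conditional mean at most $C(1+y^+)$. For $x>0$ and $n\ge x/\lambda$, we have $\mathbb E(\sigma(x)-n)^+\le C$. For $x\le B$, we have $\mathbb P(\sigma(x)>w/10)\le1/w$.*

*(c) At time $T$ choose $h\ge1$ streams with offsets at most $T$. Let $\chi$ be the further time needed for their sum to rise by $y$, with $\chi=0$ if $y\le0$. The conditional mean of $\chi$ is at most $y^+/(hI)+v/I^2$. If $y\le6hB+\Xi$ for a variable $\Xi$ with $\mathbb Ee^{\Xi/2}\le2$, then $\mathbb P(\chi>w/10)\le1/w$.*

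*Proof.* Part (a) is optional stopping for a nonnegative supermartingale.

For (b), each step contains at least one sample. By (5), a rise of $y$ takes more than $n$ steps with conditional probability at most $\min\{1,e^{y/2}\rho^n\}$. Summing over $n$ gives the first two claims. The third follows from $\rho^{\lfloor w/10\rfloor}\le e^{-19B}$.

The mean in (c) follows from Wald's identity and Lorden's inequality. By (5), the tail probability is at most $\mathbb E[e^{\Xi/2}e^{3hB-19hB}]\le2e^{-16B}\le1/w$. □

**Lemma 4.** *For every $\boldsymbol D$, $x\ge1$ and $y\ge0$,*
$$|K_{\boldsymbol D}(x)-\Phi_{\boldsymbol D}^{-1}(x)|\le C_L\sqrt x,\qquad K_{\boldsymbol D}(x+y)\ge K_{\boldsymbol D}(x)+\frac y{mI}-C_L.$$

*Proof.* Write $\sigma=\sigma_{\boldsymbol D}(x)$ and $o_{m+1}=\infty$. On $\{o_h<\sigma\le o_{h+1}\}$, the overshoot is that of an i.i.d. walk with $h$ streams started below $x$ at time $o_h$. The mean overshoot is therefore at most $\sum_{h\le m}hv/I$. Wald's two identities give
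$$x\le\mathbb E\Phi_{\boldsymbol D}(\sigma)\le x+C_L,\qquad\mathbb E\big(S_{\boldsymbol D}(\sigma)-\Phi_{\boldsymbol D}(\sigma)\big)^2\le\frac vI\,\mathbb E\Phi_{\boldsymbol D}(\sigma).$$
Thus $\mathbb E|\Phi_{\boldsymbol D}(\sigma)-x|\le C_L\sqrt x$, and raising the level by $y$ raises $\mathbb E\Phi_{\boldsymbol D}(\sigma)$ by at least $y-C_L$. Both claims follow because the slope of $\Phi_{\boldsymbol D}$ lies between $I$ and $mI$. □

## B Proof of Theorem 2

Number the nodes so that every initial segment is connected. Let $\mathbb P_0$ be the law under which nodes $1,\dots,\eta-1$ change at time 1 and no other node changes. Truncating $\tau$ does not increase any $J_{\boldsymbol D}$. We may therefore assume that $\tau$ is bounded and $\mu=\mathbb E_0\tau\ge\gamma/2$.

We prove both parts together. For (a), let $\mathcal D=\{\boldsymbol D\}$ and $n_1=1$. For (b), let $n_1=\lfloor b/(4mI)\rfloor$, and let $\mathcal D$ contain all patterns with $o_m<n_1$. We may assume $n_1\ge1$, since otherwise $b\le C_L$ and (b) follows from (a). Put $N=|\mathcal D|$ and $x=\log(N\gamma)$.

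For $\alpha=(t,\boldsymbol D)$ with $t\ge1$ and $\boldsymbol D\in\mathcal D$, obtain $\mathbb P_\alpha$ from $\mathbb P_0$ by letting node $\eta+j-1$ change at $t+o_j$. Let $\ell_\alpha[k]$ be the log-likelihood ratio of $\mathbb P_\alpha$ to $\mathbb P_0$ at time $k$. Write
$$\ell_\alpha=\ell_\alpha[\tau],\qquad T=\tau-t+1,\qquad\Gamma_\alpha=\{T\ge n_1\}.$$

Define $\mathbb Q$ by choosing $\alpha$ with probability $\mathbb P_0(\tau\ge t)/(N\mu)$ and then drawing the data from $\mathbb P_\alpha(\cdot\mid\tau\ge t)$. Under $\mathbb Q$ the pattern is uniform on $\mathcal D$. Given $\alpha$, the walk $S(n)=\ell_\alpha[t+n-1]$ has the law of $S_{\boldsymbol D}$, and $T$ is a stopping time. For nonnegative variables $\psi_\alpha$ determined by the data up to time $\tau$,
$$\mathbb E_{\mathbb Q}\psi_\alpha=\frac1{N\mu}\sum_\alpha\mathbb E_0[e^{\ell_\alpha}\psi_\alpha;\tau\ge t].\tag{7}$$

*Step 1: distinct alternatives overlap little.* For $\alpha$ and $\alpha'=(t',\boldsymbol D')$, let $\delta_k$ count the samples up to time $k$ whose laws differ under the two alternatives. The process $\rho^{-\delta_k}e^{(\ell_\alpha[k]+\ell_{\alpha'}[k])/2}$ is a $\mathbb P_0$-martingale that equals 1 before time $\min\{t,t'\}$.

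On $\Gamma_\alpha\cap\Gamma_{\alpha'}$ we have $\delta_\tau\ge\delta(\alpha,\alpha')$. Here $\delta(\alpha,\alpha')$ denotes $|t-t'|$ in case (a), and $\sum_j|t+o_j-t'-o_j'|$ in case (b). Optional stopping gives
$$\mathbb E_0[e^{(\ell_\alpha+\ell_{\alpha'})/2};\Gamma_\alpha\cap\Gamma_{\alpha'}]\le\rho^{\delta(\alpha,\alpha')}\,\mathbb P_0(\tau\ge\min\{t,t'\}).$$
Let $\omega=\frac{1+\rho}{1-\rho}$ in case (a), and let $\omega$ be the $m$th power of this number in case (b). Then $\sum_{\alpha'}\rho^{\delta(\alpha,\alpha')}\le\omega$. Charging each pair to a member with the smaller starting time, we get
$$\sum_{\alpha,\alpha'}\mathbb E_0[e^{(\ell_\alpha+\ell_{\alpha'})/2};\Gamma_\alpha\cap\Gamma_{\alpha'}]\le2\omega N\mu.\tag{8}$$

*Step 2: the walk is not far below $x$ at the alarm.* Let $R=\sum_{\alpha'}e^{\ell_{\alpha'}}\mathbb 1_{\Gamma_{\alpha'}}$. Since $\log\sum e^{z}\le2\log\sum e^{z/2}\le2\sum e^{z/2}$, on $\Gamma_\alpha$ we have
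$$(x-\ell_\alpha)^+\le(x-\log R)^++2\sum_{\alpha'}e^{(\ell_{\alpha'}-\ell_\alpha)/2}\mathbb 1_{\Gamma_{\alpha'}}.$$
Also $R(x-\log R)^+\le e^{x-1}$. Thus (7) and (8) give
$$\mathbb E_{\mathbb Q}[(x-S(T))^+;T\ge n_1]\le\frac{e^{x-1}}{N\mu}+4\omega\le1+4\omega.$$
By Lemma 3(b),
$$\mathbb E_{\mathbb Q}[(\sigma(x)-T)^+;T\ge n_1]\le C\omega.\tag{9}$$
In case (a), $T\ge n_1$ holds $\mathbb Q$-almost surely and $\mathbb E_{\mathbb Q}T\le J_{\boldsymbol D}(\tau)+1$. So (9) proves (a).

*Step 3: early alarms in case (b).* For each outcome, at most $Nn_1$ alternatives have $1\le T<n_1$. By (7),
$$\mathbb Q(T<n_1,\ S(T)\le b/2)\le2n_1e^{-b/2}.$$
Up to time $n_1$ the walk has mean at most $b/4$ and variance at most $Cb$. By Kolmogorov's inequality, it exceeds $b/2$ by then with probability at most $C/b$. Hence $\mathbb Q(T<n_1)\le C/b$.

Since $x\le C_Lb$, Lemma 3(b) gives
$$\mathbb E_{\mathbb Q}[\sigma(x);T<n_1]\le\lceil x/\lambda\rceil\,\mathbb Q(T<n_1)+C\le C_L.$$
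Together with (9), this shows that the average over $\mathcal D$ of $J_{\boldsymbol D}(\tau)-K_{\boldsymbol D}(b+\log N)$ is at least $-C_L$. Finally, $N=\binom{n_1+m-2}{m-1}$, so $\log N\ge(m-1)\log b-C_L$. Lemma 4 now gives (b). □

## C Proof of Theorem 3

Fix $\boldsymbol\nu$ as in the definition of $J_{\boldsymbol D}^{\rm all}$, and let $t=t(\boldsymbol\nu)$. An alarm before $t$ requires an active unaffected node. By Lemma 1(a) and (6), the sum in the hypothesis of Lemma 2 is at most $4L\varepsilon\le1/w$.

From now on we condition on $\hat\tau\ge t$, which leaves the law of the samples from time $t$ on unchanged. Step $n$ means time $t+n-1$.

The nodes changing at the times $t+o_j$ supply the streams of a walk $S=S_{\boldsymbol D}$. Put $\sigma=\sigma_{\boldsymbol D}(b)$ and $\sigma'=\max\{\sigma,2a\}$. Let $H=\{j:o_j\le\sigma'\}$ and $h=|H|$. With $\Xi=S(\sigma)-S(\sigma')$, define
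$$y=\beta+hc-S(\sigma')\le(h-1)\log w+h\log(2L)+4+\Xi.\tag{10}$$
Let $\chi$ be the time after $\sigma'$ needed for the streams in $H$ to rise by $y$, and put $T_1=\sigma'+\chi$.

Fix a connected set of $\eta$ nodes in $A_t$. Let $\mathcal G$ be the event that

- these $\eta$ nodes are steady from $t$;
- every node supplying a stream has age less than $a$ at time $t-1$;
- $T_1\le w/2$.

Lemmas 1–3 and (4) give $\mathbb P(\mathcal G^c)\le17L\varepsilon+2/w\le C/w$.

On $\mathcal G$, the gate is open at step $T_1$ because $T_1\ge2a$. The nodes of $H$ are then recent, and their CuSum statistics sum to at least $\beta+hc$. So the algorithm has stopped by step $T_1$. In every case, the fallback stops it by step $g+w+1$, with $g$ as in Lemma 1(c). Therefore
$$\mathbb E[\hat\tau-t\mid\hat\tau\ge t]\le\mathbb ET_1+\mathbb Eg+(w+1)\mathbb P(\mathcal G^c)\le\mathbb E\sigma'+\mathbb E\chi+C\log L.\tag{11}$$

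Markov's inequality, applied to the positive parts of at most $2aL$ samples, gives $\mathbb P(\sigma\le2a)\le CaL/b$. Hence
$$\mathbb E\sigma'-K_{\boldsymbol D}(b)\le2a\min\{1,CaL/b\}.$$
Here $a\le C(\log L+\log b)$. If $L\ge\sqrt b$, the right side is at most $C\log L$. Otherwise it is at most $C(\log b)^2/\sqrt b\le C$.

By (10), Lemma 3 and $h\le m_{\boldsymbol D}$,
$$\mathbb E\chi\le\frac{m_{\boldsymbol D}-1}{m_{\boldsymbol D}I}\log w+C\log L.$$
Since $\log w\le\log b+C\log L$, (11) proves the bound for $\hat\tau$.

For $\hat\tau_{\boldsymbol D}$, take $y=b+4+h\log(2L)-S(\sigma')$, and bound $F_{\boldsymbol D}$ from below using $s=t$ and the nodes of $H$. The term $(h-1)\log w$ disappears from (10), and the rest of the argument is unchanged. □

## D Proof of Proposition 1

Let $n_2=\lceil b/\lambda\rceil$. We first show that the threshold satisfies $\beta\ge b-C\log b$. Assume $\beta\le b$, and use the numbering and the law $\mathbb P_0$ of Appendix B. Both algorithms have stopped once nodes $1,\dots,\eta$ simultaneously have $W_i\ge\beta$.

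Divide time into blocks of length $2n_2$. By (5), for large $\gamma$ and with probability at least $1/2$, the sums at nodes $1,\dots,\eta-1$ from the start of a block exceed $b$ throughout its second half. Independently, the sum at node $\eta$ started at the midpoint reaches $\beta$ within the block with probability
$$\mathbb E_{f_1}\big[e^{-S(\sigma(\beta))};\sigma(\beta)\le n_2\big]\ge\tfrac14e^{-\beta-2v/I}.$$
Here $S$ has one stream. The inequality holds because the overshoot exceeds $2v/I$ with probability at most $1/2$, and $\mathbb P(\sigma(\beta)>n_2)\le1/4$. The blocks are independent, so $\gamma\le\mathbb E_0\tau\le Cbe^\beta$, as required.

Now let exactly nodes $1,\dots,\eta$ change, all at time 1. The N-CuSum statistics are at most the S-CuSum statistic. For each $i\le\eta$, the latter is at most $W_i[k]+\sum_{j>\eta}W_j[k]$. The maximal inequality gives
$$\mathbb P\Big(\sup_k(W_i[k]-Z_i[1,k])>z\Big)\le e^{-z}\quad(i\le\eta),\qquad\mathbb P(W_j[k]>z)\le e^{-z}\quad(j>\eta).$$
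Take $z=3\log b$. Outside an event of probability $O(b^{-2})$, an alarm at a time $k\le n_2$ forces $Z_i[1,k]\ge b':=b-C_L\log b$ for every $i\le\eta$. Let $\sigma_i$ be the first time at which $Z_i[1,k]\ge b'$. By Lemma 3(b),
$$\mathbb E\tau\ge\mathbb E\max_{i\le\eta}\sigma_i-O(1).$$

The $\sigma_i$ are independent. By the central limit theorem for first-passage times [20], $(\sigma_i-b'/I)/\sqrt{(v-I^2)b/I^3}$ converges in law to a standard normal variable. Fatou's lemma for the nonnegative variable $\max_i\sigma_i-\sigma_1$, together with $\mathbb E\sigma_1\ge b'/I$, gives
$$\mathbb E\tau\ge b/I+(e_\eta-o(1))\sqrt{(v-I^2)b/I^3}.$$
Finally, $J^*_{\boldsymbol D_\infty}(\gamma)=b/I+O(1)$ by Theorem 4. □

## E Proof of Theorem 5

*False alarms.* Fix a single event and a time $k$ with $|A_k|<\eta$. Let $\partial A_k$ be the set of unaffected neighbors of $A_k$, so that $|\partial A_k|\le M$. Call an unaffected node *flagged* if it is both active and recent. Consider the events

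- $\mathcal E_1$: some unaffected node has age greater than $w/2$;
- $\mathcal E_2$: some node of $\partial A_k$ is active;
- $\mathcal E_3$: some connected set of flagged nodes has $\sum(W_i[k]-c)^+\ge B+3$;
- $\mathcal E_4$: some set of flagged nodes, all of whose components meet $\partial A_k$, has $\sum(W_i[k]-c)^+\ge b+3$.

Suppose a component $U$ causes an alarm at time $k$. If $U$ misses $A_k$, then $\mathcal E_1$ or $\mathcal E_3$ occurs. If $U$ meets $A_k$, then $\mathcal E_2$ occurs, since $U$ is connected and $|U|>|A_k|$. If in the latter case all nodes of $A_k$ are old, then $\mathcal E_1$ or $\mathcal E_4$ also occurs, with $U\setminus A_k$ as the set in $\mathcal E_4$.

For an unaffected node put
$$\zeta_i=\sum_{j=a}^{\min\{w,k\}}\Big(\mathbb 1_{\{Z_i[k-j+1,k]>0\}}+e^{Z_i[k-j+1,k]-c}\Big).$$
These variables are independent and depend only on the last $w$ times. A flagged node has $e^{(W_i[k]-c)^+}\le\zeta_i$, and
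$$\mathbb E\zeta_i\le\varepsilon+we^{-c}\le q:=1/(2M^2).$$

A given node lies in at most $\Delta^{2(n-1)}$ connected sets of size $n$, since each such set is traced by a walk around a spanning tree. The sum of $q^{|U|}$ over all connected sets $U$ containing that node is therefore at most $2q$.

Thus $\mathcal E_3$ is contained in the event $\mathcal E_3'$ that $\sum_U\prod_{i\in U}\zeta_i\ge e^{B+3}$, where the sum is over nonempty connected sets of unaffected nodes. Markov's inequality gives $\mathbb P(\mathcal E_3')\le2qLe^{-B-3}\le e^{-3}/\gamma$. For $\mathcal E_4$, assign each component to one of its nodes in $\partial A_k$. The same argument gives $\mathbb P(\mathcal E_4)\le(1+2q)^Me^{-b-3}\le e^{-2}/\gamma$.

Now let $t(\boldsymbol\nu)=\infty$. Define $\mathcal T$ as in Theorem 1; it has at most $2\eta w$ elements. If every node with $\nu_i<\infty$ is steady from $\nu_i$, an alarm requires $\mathcal E_1\cup\mathcal E_3\cup\mathcal E_4$, or else $\mathcal E_2$ at a time in $\mathcal T$. Hence
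$$\mathbb P_{\boldsymbol\nu}(\bar\tau\le2\gamma)\le\eta\varepsilon+2\eta wM\varepsilon+C\gamma L\rho^{w/2}+2(e^{-3}+e^{-2})<\tfrac12.$$
This proves $\mathrm{WARL}(\bar\tau)\ge\gamma$.

*Delay.* Fix a single event with pattern $\boldsymbol D$, and let $t=\nu_\eta$. An alarm before $t$ requires $\mathcal E_1\cup\mathcal E_2\cup\mathcal E_3'$. By Lemma 1(a) and (6), the sum in the hypothesis of Lemma 2 is at most $CL\rho^{w/2}+4M\varepsilon+4/\gamma\le1/w$. Condition on $\bar\tau\ge t$, and count steps from $t$ as before.

Put $s_0=t-\lceil w/2\rceil-a$, and distinguish two cases.

- *Case 1: $\nu_1\le s_0$.* Use the walk $S_{\boldsymbol D}$ supplied by nodes $\eta,\dots,L$. Put $x=b$ and $k_0=t-1$.
- *Case 2: $\nu_1>s_0$.* Use the walk $S_{\boldsymbol D^+}$ supplied by all nodes, reading the first $\eta-1$ from time $t$. Put $x=B$ and $k_0=\max\{s_0,0\}$.

In both cases, the nodes supplying streams are unaffected at time $k_0$. Write $S$, $\sigma$ and $o_j$ for the chosen walk, with $o_j=\infty$ beyond the end of its list. Let
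$$p=\lceil B\rceil,\qquad\sigma^\circ=\min\{\sigma(x),o_p\},\qquad H=\{j\le p:o_j\le\sigma^\circ\},\qquad h=|H|.$$
Let $S^H$ be the sum of the streams in $H$. Then $S^H(\sigma^\circ)=S(\sigma^\circ)$, and either $S(\sigma^\circ)\ge x$ or $h=p\ge x$. Consequently
$$y:=x+3+hc-S^H(\sigma^\circ+2a)\le h(c+4)+\Xi_0^++\Xi_1^+,$$
where $\Xi_0=-S(\sigma^\circ)$ and $\Xi_1=S^H(\sigma^\circ)-S^H(\sigma^\circ+2a)$.

Let $\chi$ be the time after $\sigma^\circ+2a$ needed for $S^H$ to rise by $y$, and put $T_1=\sigma^\circ+2a+\chi$. We have $c+4\le6B$. By Lemma 3(a) and the Cauchy–Schwarz inequality, $\mathbb Ee^{(\Xi_0^++\Xi_1^+)/2}\le2$. Lemma 3 therefore yields
$$\mathbb ET_1\le K^\star_{\boldsymbol D}+2a+C(1+c),\qquad\mathbb P(T_1>0.3w)\le2/w.$$

Let $\mathcal G$ be the event that

- $T_1\le0.3w$;
- every node $i\le\eta+p$ with $\nu_i<\infty$ is steady from $\max\{\nu_i,t\}$;
- the nodes supplying the first $p$ streams have age less than $a$ at time $k_0$;
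- in Case 1, node 1 is steady from $s_0$.

By Lemmas 1 and 2, $\mathbb P(\mathcal G^c)\le2/w+C(\eta+p)\varepsilon\le C/w$.

Consider step $T_1$ on $\mathcal G$. Nodes $1,\dots,\eta$ and the nodes of $H$ together form an initial segment of the numbering, and all are active. They therefore lie in one component $U$ with $|U|\ge\eta$. The nodes of $H$ have age at most $w/2+2a+0.3w<w$, so $F_U\ge x+3$. In Case 1, node 1 has age greater than $w/2$, so $U$ is anchored. In both cases the algorithm has stopped by step $T_1$.

On $\mathcal G^c$, use the third stopping condition and Lemma 1(c), as in (11). The delay is at most $\mathbb ET_1+C\log(2\eta)$. Since $a+c\le C\log(\eta\Delta B)$, the proof is complete. □

## F Proof of Theorem 6

Write $S$, $\sigma$ and $o_j$ for the walk with offsets $\boldsymbol D^+$, taking $o_j=\infty$ for $j>L$. Put
$$p=\lceil B\rceil,\qquad s=\min\{p,L\},\qquad n_2=\lceil B/\lambda\rceil,\qquad n_3=\min\{n_2,o_p\}.$$
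By (2), $\gamma\ge2n_2^3$.

The graph contains $N\ge L/(2\Delta s)$ disjoint connected sets $U_1,\dots,U_N$ of size $s$. To see this, root a spanning tree and remove the subtree at a deepest node whose subtree has at least $s$ nodes. That subtree has at most $\Delta s$ nodes. Repeat until fewer than $s$ nodes remain, and take one connected set of size $s$ from each removed subtree.

Since $\mathbb E_\infty\tau\ge\gamma$, there is a time $t$ with $\mathbb P_\infty(\tau\ge t)>0$ and
$$\mathbb P_\infty(\tau<t+n_2\mid\tau\ge t)\le n_2/\gamma.\tag{12}$$
Otherwise $\mathbb E_\infty\tau<n_2\sum_{j\ge0}(1-n_2/\gamma)^j=\gamma$; this is the argument of [15]. Condition on $\tau\ge t$, and put $T=\tau-t+1$.

For each $\alpha\le N$, number the nodes so that initial segments are connected and the first $s$ nodes form $U_\alpha$. Let node $j$ change at $t+o_j$. This defines a single event with pattern $\boldsymbol D$ and law $\mathbb P_\alpha$. During the first $n_3$ steps it affects only nodes of $U_\alpha$. Let $\ell_\alpha(n)$ be its log-likelihood ratio to $\mathbb P_\infty$ after $n$ steps, and let $\mathbb Q$ choose $\alpha$ uniformly.

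By a change of measure and (12),
$$\mathbb Q\Big(T\le n_3,\ \sum_{\alpha'}e^{\ell_{\alpha'}(T)}\le N\gamma/n_2^2\Big)\le1/n_2.$$
Under $\mathbb P_\alpha$ and up to step $n_3$, the sum over $\alpha'\ne\alpha$ is a martingale started at $N-1$. It reaches $Nn_2$ with probability at most $1/n_2$. Outside these two events, $T\le n_3$ implies
$$e^{\ell_\alpha(T)}\ge N\gamma/n_2^2-Nn_2\ge e^{x},\qquad x:=\log\frac{N\gamma}{2n_2^2}.$$
Thus $T\ge\min\{\sigma(x),n_3\}$ with probability at least $1-2/n_2$, and
$$J_{\boldsymbol D}(\tau)\ge\mathbb E\min\{\sigma(x),n_3\}-3.\tag{13}$$

Since $x\le B$,
$$\sigma(B)-\min\{\sigma(x),n_3\}\le[\sigma(B)-\sigma(x)]+(\sigma(B)-n_2)^++(\sigma(B)-o_p)^+.$$
By Lemma 3(b), the first term has mean at most $C(1+B-x)\le C\log(\Delta B)$, and the second has mean at most $C$. The third vanishes if $o_p=\infty$. Otherwise (5) and $p\ge B$ give $\mathbb P(\sigma(B)>o_p+n)\le(e^{1/2}\rho^n)^p$, so its mean is also at most $C$. With (13), this proves the first claim.

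For the complete graph and $\boldsymbol D_\infty$, replace $\mathbb P_\infty$ by the law $\mathbb P_0$ of Appendix B. Take $N=m$ alternatives, in each of which one of the remaining nodes changes at time $t$, and take $n_3=n_2$. The argument for (13) applies to the resulting one-stream walk. Lemma 3(b) and Wald's identity then give $J_{\boldsymbol D_\infty}(\tau)\ge x/I-C\ge I^{-1}\log(\gamma m)-C\log B$. □
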